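# The Coincidence Set of a Confined Linearly Elastic Body: Bounded Variation of the Contact Force and Partial Regularity of the Free Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a three-dimensional isotropic linearly elastic body subject to a unilateral constraint imposed at all of its points, as in the state problems of the Optimal Interface Method of Liu and Piersanti. The Lamé system has no maximum principle, and the classical theory of the coincidence set does not apply to it.

For arbitrary Lamé constants and arbitrary smooth data, we prove that the contact force has locally bounded variation inside the body. The displacement belongs locally to $W^{s,p}$ whenever $1<p\le 3/2$ and $s<2+1/p$, and this bound on $s$ is sharp.

We also prove a form of Caffarelli's alternative. At every free boundary point outside a set of zero area, either the contact force has zero density, or the free boundary is locally a $C^{1,\gamma}$ surface across which the force jumps.

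The key fact is that the Laplacian of the *square root of the gap* is bounded from below. The results also apply to equilibrium measures of anisotropic Coulomb energies with general confinement.

**MSC 2020.** 35R35, 35J88, 49J40, 74B05, 74M15.

## 1. Introduction

In the obstacle problem for a membrane, the set where the solution touches the obstacle is well understood. Brezis and Kinderlehrer [5] showed that the reaction of the obstacle has locally bounded variation. Caffarelli [7] showed, under a non-degeneracy condition on the data, that the free boundary is a $C^1$ surface near every point where the coincidence set has positive density. Both proofs depend on the order structure of a scalar second order equation.

A deformed elastic body that must stay on one side of a surface leads to a vectorial version of this problem. Such *confinement conditions*, imposed throughout the body, were studied by Ciarlet, Mardare and Piersanti [10]. Liu and Piersanti [16] recently approximated the contact of two bodies by two confinement problems separated by an interface. They single out the analysis of the coincidence set as a central difficulty, and they point out that the constraint in the interior does not follow from the constraint on the boundary.

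Much less is known in this setting. Solutions of systems of variational inequalities have interior $H^2$ regularity (cf. Frehse [12], and Piersanti [19] for confined shells), and Fuchs [13] proved continuity for non-diagonal systems with a half-space constraint. For contact on the *boundary* of the body, a free boundary theory was developed by Andersson [3] and by Rüland and Shi [20]. We know of no counterpart for contact in the interior.

The same obstruction arises for anisotropic Coulomb energies, whose model kernel has the form of a diagonal entry of the Kelvin matrix. For quadratic confinement, the minimiser is uniformly distributed on a spheroid, by a theorem of Carrillo, Mateu, Mora, Rondi, Scardia and Verdera [8]. For general confinement, the best result we know of is the $L^2$ bound on the density due to Bullion-Gauthier and Xiao [6].

### Novelties and main results

Let $w\ge0$ be the gap between the body and the obstacle, and let $m\ge0$ be the density of the contact force. The data are smooth. We assume no sign or non-degeneracy condition on them, and no smallness of $\lambda/\mu$.

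1. The **first main result** is that $m$ has locally bounded variation, with no Cantor part (Theorem 6.4). The displacement belongs to $W^{s,p}_{\rm loc}$ for $1<p\le3/2$ and $s<2+1/p$, and in general not for $s=2+1/p$ (Theorem 7.1).
2. The **second main result** is that, at $\mathcal H^2$-almost every free boundary point where $m$ has positive upper density, the free boundary is locally a $C^{1,\gamma}$ surface for every $\gamma<1$. This regular part has locally finite area with respect to the weight $\sqrt m$ (Theorem 6.4). The restriction to points that carry force cannot be dropped, since every closed set is a coincidence set (Remark 7.2).

**Both results rest on the inequality $\Delta\sqrt w\ge-C$, which takes the place of the maximum principle.** It makes $\Delta\sqrt w$ a measure. If this measure vanishes in $\{w>0\}$, a blow-up limit is one-dimensional. Its finiteness therefore limits the number of locations and scales at which the solution can be far from one-dimensional.

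Several ingredients have precedents. Related pointwise inequalities for entire positive solutions of biharmonic equations are due to Fazly, Wei and Xu [11] and to Ngô, Nguyen and Phan [18]. Ours is local and holds up to an arbitrary zero set. Its proof combines an estimate of Lions and Villani [15] with Kato's inequality and a Keller–Osserman barrier, in the manner of Brezis [4]. The linearisation in Section 4 follows a strategy used by Andersson [3] and Aleksanyan [1]. The regularity scale in Section 6 is borrowed from Cheeger and Naber [9].

### Structure of the paper

Section 2 fixes the notation. Section 3 reduces the variational inequalities to one fourth order equation for $(w,m)$. Section 4 shows that flat free boundaries are regular. Section 5 contains the estimates for $\sqrt w$, and Section 6 proves the main theorem. Section 7 returns to the displacement and treats equilibrium measures.

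## 2. Notation and Analytical Preliminaries

We write $B_r(x)$ for an open ball in $\mathbb R^3$, $B_r:=B_r(0)$, and $(g)_{x,r}$ for the mean of $g$ over $B_r(x)$. The symbol $\mathcal H^2$ denotes the two-dimensional Hausdorff measure. We fix a symmetric positive definite matrix $A$ and put
$$L:=\operatorname{div}(A\nabla\,\cdot\,),\qquad a(\nu):=A\nu\cdot\nu .$$
Unless otherwise stated, constants $C$ depend only on $A$, on fixed radii and cut-off functions, and on the exponent $\gamma$ of Section 4. We often use the embedding $H^2\subset C^{0,1/2}$.

For a pair $Z=(V,M)$, consisting of a function and a distribution on a ball $B$, we set
$$\|Z\|_B:=\|V\|_{L^2(B)}+\sup\{\langle M,\varphi\rangle;\ \varphi\in C_c^\infty(B),\ \|D^2\varphi\|_{L^2}\le1\}.$$
This norm increases with $B$. We define
$$Z_{x,r}:=\big(r^{-2}V(x+r\,\cdot),\,M(x+r\,\cdot)\big),\qquad N(x,r):=\|Z_{x,r}\|_{B_1}=r^{-7/2}\|Z\|_{B_r(x)} .$$
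If $M$ is a non-negative function, testing with a cut-off gives
$$(M)_{x,r/2}\le CN(x,r).\tag{2.1}$$

By *interior estimates* we mean the following standard facts. If $\Delta^2V=G$ in $B_1$, then $\|V\|_{C^3(B_{2/3})}\le C(\|Z\|_{B_1}+\|G\|_\infty)$. If $LM=G$ in $B_1$, the same bound holds for $\|M\|_{C^1(B_{2/3})}$.

We use two further known results.

**Theorem 2.1** (Federer–Vol'pert; [2, Theorems 3.77 and 3.78]). *Let $g\in BV_{\rm loc}$ and let $E$ be a Borel set with $|Dg|(E)=0$. For $\mathcal H^2$-a.a. $x\in E$ there is a number $\tilde g(x)$ such that $(|g-\tilde g(x)|)_{x,r}\to0$ as $r\to0$.*

**Theorem 2.2** ([17, Main Lemma]). *Let $D$ be a bounded $C^{1,\gamma}$ domain, $0<\gamma<1$, and let $g\in C^{0,\gamma}(\overline D)$ be extended by zero. Every Calderón–Zygmund operator with an even, smooth, homogeneous kernel maps $g$ to a bounded function.*

## 3. The Confinement Problem and its Reduction to a Fourth Order Equation

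Let $\Omega\subset\mathbb R^3$ be open, let $\lambda\ge0$ and $\mu>0$ be the Lamé constants, and let $\boldsymbol f$ and $\Phi$ be smooth in $\Omega$. With $\boldsymbol e(\cdot)$ denoting the linearised strain tensor, put
$$\mathcal B(\boldsymbol u,\boldsymbol v):=\int_\Omega\big(\lambda\operatorname{div}\boldsymbol u\operatorname{div}\boldsymbol v+2\mu\,\boldsymbol e(\boldsymbol u):\boldsymbol e(\boldsymbol v)\big)\,dx .$$

**Problem $\mathcal P(\Omega;\Phi)$.** Find $\boldsymbol u\in\boldsymbol H^1_{\rm loc}(\Omega)$ with $u_3\ge\Phi$ a.e. such that
$$\mathcal B(\boldsymbol u,\boldsymbol v-\boldsymbol u)\ge\int_\Omega\boldsymbol f\cdot(\boldsymbol v-\boldsymbol u)\,dx$$
whenever $v_3\ge\Phi$ a.e. and $\boldsymbol v-\boldsymbol u\in\boldsymbol H^1(\Omega)$ has compact support. ∎

For a smooth interface $\Psi$, the state of the upper body in [16] solves this problem with $\Phi=\Psi-x_3$. The lower body is covered by changing the signs of $\boldsymbol u$, $\boldsymbol f$ and $\Phi$.

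Eliminating the tangential displacements leads to the following problem, where $F$ is a smooth function.

**Problem $\mathcal Q(\Omega;F)$.** Find $Z=(w,m)\in H^2_{\rm loc}(\Omega)\times L^2_{\rm loc}(\Omega)$ such that
$$w\ge0,\qquad m\ge0,\qquad wm=0,\qquad \Delta^2w+Lm=F\quad\text{in }\mathcal D'(\Omega).\quad∎$$

The function $w$ is continuous. We write
$$\Lambda:=\{w=0\},\qquad P:=\{w>0\},\qquad \mathcal F:=\Omega\cap\partial\Lambda,\qquad v:=\sqrt{2w}.$$
Thus $\Lambda$ is the *coincidence set* and $\mathcal F$ is the *free boundary*. We have $\Delta^2w=F$ in $P$ and $Lm=F$ in $\operatorname{int}\Lambda$, so $Z$ is smooth outside $\mathcal F$. Positive multiples of solutions are solutions, and $Z_{x,r}$ is a solution with source $r^2F(x+r\,\cdot)$.

**Lemma 3.1.** *Let $\boldsymbol u$ solve Problem $\mathcal P(\Omega;\Phi)$ and let $w:=u_3-\Phi$. Then $\boldsymbol u\in\boldsymbol H^2_{\rm loc}(\Omega)$ and*
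$$-\mu\Delta\boldsymbol u-(\lambda+\mu)\nabla\operatorname{div}\boldsymbol u=\boldsymbol f+m\boldsymbol e_3,\tag{3.1}$$
*where $(w,m)$ solves Problem $\mathcal Q(\Omega;F)$ for a smooth $F$ and $A=\operatorname{diag}\big(\mu^{-1},\mu^{-1},(\lambda+2\mu)^{-1}\big)$.*

*Proof.* The field $\tilde{\boldsymbol u}:=\boldsymbol u-\Phi\boldsymbol e_3$ solves the problem with zero obstacle and a smooth load $\tilde{\boldsymbol f}$. Let $0\le\eta\le1$ be a cut-off function and let $D_h$ be a difference quotient. For $0<t<h^2/2$, the field $\tilde{\boldsymbol u}+tD_{-h}(\eta^2D_h\tilde{\boldsymbol u})$ is pointwise a convex combination of translates of $\tilde{\boldsymbol u}$, so it is admissible. Hence
$$\mathcal B(D_h\tilde{\boldsymbol u},\eta^2D_h\tilde{\boldsymbol u})\le\int\eta^2D_h\tilde{\boldsymbol f}\cdot D_h\tilde{\boldsymbol u}\,dx,$$
and Korn's inequality gives $\boldsymbol u\in\boldsymbol H^2_{\rm loc}$.

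Tangential and upward variations give (3.1) with $m\ge0$. The variations $\pm\eta w\boldsymbol e_3$ give $wm=0$.

The divergence of (3.1) reads $-(\lambda+2\mu)\Delta\operatorname{div}\boldsymbol u=\operatorname{div}\boldsymbol f+\partial_3m$. We insert this into the Laplacian of the third component of (3.1). With $k:=(\lambda+\mu)/(\lambda+2\mu)$, we get
$$\mu\Delta^2w+(\Delta-k\partial_{33})m=k\,\partial_3\operatorname{div}\boldsymbol f-\Delta f_3-\mu\Delta^2\Phi .\qquad\square$$

From here to the end of Section 6, the matrix $A$ is arbitrary.

**Lemma 3.2.** *Let $B$ be a ball and $\eta\in C_c^\infty(B)$. Let $(V,M)\in H^1_{\rm loc}(B)\times H^{-1}_{\rm loc}(B)$ satisfy $\Delta^2V+LM=G$, and put $E:=\|(V,M)\|_B+\|G\|_{H^{-3}(B)}$. Then*
$$\|\eta V\|_{H^1}^2+\|\eta M\|_{H^{-1}}^2\le C\langle M,\eta^2V\rangle+CE^2 .$$

*Proof.* The distribution
$$R:=\Delta^2(\eta V)-(1-L)(\eta M)=\eta G+[\Delta^2,\eta]V+[L,\eta]M-\eta M$$
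satisfies $\|R\|_{H^{-3}(\mathbb R^3)}\le CE$. In Fourier variables,
$$\widehat{\eta M}=\frac{|\xi|^4\,\widehat{\eta V}-\widehat R}{1+A\xi\cdot\xi}.$$
Therefore $\|\eta M\|_{H^{-1}}\le C\|\eta V\|_{H^1}+CE$, and
$$\langle\eta M,\eta V\rangle\ge C^{-1}\|\eta V\|_{H^1}^2-C\|\eta V\|_{L^2}^2-CE\|\eta V\|_{H^1}.$$
Young's inequality concludes the proof. $\square$

**Lemma 3.3.** *(a) If $Z$ solves Problem $\mathcal Q(B_R;F)$ and $r<R$, then*
$$\|w\|_{H^2(B_r)}+\|m\|_{L^2(B_r)}\le C(\|Z\|_{B_R}+\|F\|_\infty).$$

*(b) Let $Z_j$ be solutions in a fixed ball, or in balls exhausting $\mathbb R^3$. Assume that their norms are locally bounded and that $\|F_j\|_\infty\to0$. Then a subsequence converges to a solution $Z$ with zero source, in the norm of each compactly contained ball. Moreover, $w_j\to w$ locally uniformly and in $C^2_{\rm loc}(P)$.*

*Proof.* Since $wm=0$, Lemma 3.2 bounds $Z$ locally in $H^1\times H^{-1}$. Since
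$$(w(x+h)-w(x))(m(x+h)-m(x))=-w(x+h)m(x)-w(x)m(x+h)\le0,$$
it then bounds the difference quotients of $Z$ in the same space. This proves (a).

In (b), compactness gives $w_j\to w$ locally uniformly and $m_j\rightharpoonup m$ in $L^2_{\rm loc}$. Hence the pairs converge in norm, and $wm=0$. Near a compact subset of $P$ we eventually have $m_j=0$, and the interior estimates apply to $w_j-w$. $\square$

## 4. Regularity of the Free Boundary. Part I

For $\theta>0$, $|\nu|=1$ and $c\in\mathbb R$, the pair
$$Y_{\theta,\nu,c}:=\Big(\tfrac12\theta\,a(\nu)\,(x\cdot\nu-c)_+^2,\ \ \theta\chi_{\{x\cdot\nu<c\}}\Big)$$
solves Problem $\mathcal Q(\mathbb R^3;0)$. So does $Y_{\theta,\nu,\infty}:=(0,\theta)$.

We call $x\in\mathcal F$ **regular** if $\|Z_{x,r}-Y_{\theta,\nu,0}\|_{B_1}\to0$ as $r\to0$, for some $\theta>0$ and some $\nu$. We denote the set of regular points by $\mathcal R$, and put $\Sigma:=\mathcal F\setminus\mathcal R$.

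Given $\nu$, we use orthonormal coordinates $(x',t)$ with $t=x\cdot\nu$. Then $L=a\partial_{tt}+2b\cdot\nabla'\partial_t+L'$, where $a=a(\nu)$, $b$ is the tangential part of $A\nu$, and $L'$ is tangential.

Because $H^2\subset C^{0,1/2}$, the map $\pi=(\theta,\nu,c)\mapsto Y_\pi$ is of class $C^1$ for each norm $\|\cdot\|_B$. Its derivative at $(\theta,\nu,0)$ in the direction $\dot\pi=(\dot\theta,\dot\nu,\dot c)$ is
$$\dot Y=\Big(-a\ell\,t_++\tfrac12(a\dot\theta-2b\cdot\nabla'\ell)\,t_+^2,\ \ \dot\theta\chi_{\{t<0\}}+\ell\,\delta(t)\Big),\qquad \ell(x'):=\theta(\dot c-\dot\nu\cdot x').\tag{4.1}$$
On the compact set $\{1/2\le\theta\le2,\ |c|\le1/4\}$ this map is an injective immersion for $\|\cdot\|_{B_{1/2}}$, as its second component shows. It is therefore bi-Lipschitz there.

We first show that, at the origin, every solution of the linearised problem is tangent to this family.

**Lemma 4.1.** *Let $1/2\le\theta\le2$. Let $(V,M)\in H^1_{\rm loc}(B_1)\times H^{-1}_{\rm loc}(B_1)$ satisfy $\|(V,M)\|_{B_1}\le1$ and*
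$$\Delta^2V+LM=0\ \text{ in }B_1,\qquad V=0\ \text{ in }\{t<0\},\qquad M=0\ \text{ in }\{t>0\}.$$
*Then there is a direction $\dot\pi$ with $|\dot\pi|\le C_0$ such that $\|(V,M)-\dot Y\|_{B_r}\le C_0r^{9/2}$ for $r\le1/8$. The constant $C_0$ depends only on $A$.*

*Proof.* We proceed in two steps.

(i) *Structure of $(V,M)$.* For every cut-off $\eta$, the function $\eta^2V$ is an $H^1$ limit of test functions supported in $\{t>0\}$. Hence $\langle M,\eta^2V\rangle=0$. The same holds for tangential difference quotients of $(V,M)$. By Lemma 3.2 and induction, each tangential derivative of $(V,M)$ is bounded in $H^1(B_{1/2})\times H^{-1}(B_{1/2})$. On a cylinder containing $B_{1/4}$, therefore, $V$ is bounded in $H^1_tH^k_{x'}$ and $M$ in $H^{-1}_tH^k_{x'}$, for every $k$.

In $\{t>0\}$, the equation $\Delta^2V=0$ expresses $\partial_t^4V$ through terms of lower order in $t$. In $\{t<0\}$, the equation $LM=0$ does the same for $\partial_t^2M$. By induction, $V^+:=V|_{\{t>0\}}$ and $M^-:=M|_{\{t<0\}}$ are smooth up to $\{t=0\}$, with bounds on all derivatives. Also, $V^+(x',0)=0$.

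The distribution $M-M^-\chi_{\{t<0\}}$ is supported in $\{t=0\}$. Since $\delta'\notin H^{-1}(\mathbb R)$, it equals $\beta(x')\delta(t)$, where $\beta$ is smooth with bounds on all derivatives.

(ii) *Matching at the plane.* The coefficients of $\delta''(t)$ and $\delta'(t)$ in $\Delta^2V+LM$ must vanish. Thus, at $t=0$,
$$\partial_tV^+=-a\beta,\qquad \partial_{tt}V^+=aM^--2b\cdot\nabla'\beta .$$
In (4.1), choose $\dot\theta=M^-(0)$ and $\ell=\beta(0)+\nabla'\beta(0)\cdot x'$. By Taylor's formula,
$$(V,M)-\dot Y=\big(O(|x|^3),\ O(|x|)\chi_{\{t<0\}}+O(|x'|^2)\delta(t)\big).$$
The estimate follows, because $\sup|\varphi|\le Cr^{1/2}\|D^2\varphi\|_{L^2}$ for $\varphi\in C_c^\infty(B_r)$. $\square$

If instead $V=0$ and $LM=0$ in all of $B_1$, the same conclusion holds with $\dot Y=(0,M(0))$, by the interior estimates. We take $C_0$ large enough for both cases. Fix $\gamma\in(0,1)$ and $r_0\le1/8$ with $2C_0r_0\le r_0^\gamma$.

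**Lemma 4.2.** *There is $\varepsilon_1\in(0,r_0/2)$ with the following property. Let $Z$ solve Problem $\mathcal Q(B_1;F)$. Let $\pi=(\theta,\nu,c)$, with $1/2\le\theta\le2$ and either $|c|\le\varepsilon_1$ or $c=\infty$. Suppose that, for some $0<\varepsilon\le\varepsilon_1$,*
$$\|Z-Y_\pi\|_{B_1}\le\varepsilon,\qquad\|F\|_\infty\le\varepsilon_1\varepsilon .$$
*Then there is $\pi'$ with $|\pi'-\pi|\le2C_0\varepsilon$ and $\|(Z-Y_{\pi'})_{0,r_0}\|_{B_1}\le r_0^\gamma\varepsilon$. When $c=\infty$, only $\theta$ is changed.*

*Proof.* Suppose that $Z_j$, $\pi_j$ and $\varepsilon^{(j)}$ are counterexamples for $\varepsilon_1=1/j$. Consider first the case where the $c_j$ are finite. We may assume $\pi_j\to(\theta,\nu,0)$. Write $Y_{\pi_j}=(\bar w_j,\bar m_j)$ and $(V_j,M_j):=(Z_j-Y_{\pi_j})/\varepsilon^{(j)}$. Then
$$-\langle M_j,\eta^2V_j\rangle=(\varepsilon^{(j)})^{-2}\int\eta^2(w_j\bar m_j+\bar w_jm_j)\,dx\ge0 .\tag{4.2}$$
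By Lemma 3.2, the sequence $(V_j,M_j)$ is locally bounded in $H^1\times H^{-1}$, and (4.2) is bounded. Along a subsequence, $(V_j,M_j)\to(V,M)$ in $\|\cdot\|_{B_r}$ for all $r<1$, and $\Delta^2V+LM=0$.

On a compact subset of $B_1\cap\{t<0\}$ we have $\bar w_j=0$ and $\bar m_j\ge1/2$ for large $j$. The bound on (4.2) then gives $\|V_j\|_{L^1}=O(\varepsilon^{(j)})$ there. Likewise, $\|M_j\|_{L^1}=O(\varepsilon^{(j)})$ on compact subsets of $B_1\cap\{t>0\}$. Thus Lemma 4.1 applies to $(V,M)$.

Let $\pi_j':=\pi_j+\varepsilon^{(j)}\dot\pi$, with the direction renormalised to unit length. Then
$$\|Z_j-Y_{\pi'_j}\|_{B_{r_0}}\le\varepsilon^{(j)}\big(C_0r_0^{9/2}+o(1)\big)\le\varepsilon^{(j)}r_0^{7/2+\gamma}$$
for large $j$, a contradiction. If $c_j=\infty$, the same argument gives $V=0$ in $B_1$, and we use $\dot Y=(0,M(0))$. $\square$

**Lemma 4.3.** *Let $Z$ solve Problem $\mathcal Q(B_1;F)$.*

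*(a) There is $\varepsilon_2>0$ such that $\|Z-(0,\theta)\|_{B_1}+\|F\|_\infty\le\varepsilon_2\theta$ implies $w=0$ in $B_{1/2}$.*

*(b) For each $\tau\in(0,1/4)$ there is $\varepsilon(\tau)>0$ with the following property. Let $1/2\le\theta\le2$, $|c|\le1$ and $\|Z-Y_{\theta,\nu,c}\|_{B_1}+\|F\|_\infty\le\varepsilon(\tau)$. Then, in $B_{3/4}$, we have $w>0$ where $t>c+\tau$ and $w=0$ where $t<c-\tau$.*

*Proof.* In (a) we may take $\theta=1$. Let $x\in B_{1/2}$. If $\varepsilon_2$ is small, Lemma 4.2 with $c=\infty$ can be iterated indefinitely, starting from $Z_{x,1/2}$. Indeed, each step multiplies the source by $r_0^2\le r_0^\gamma$, and the changes in $\theta$ have a small sum. Hence $N(x,r_0^j/2)$ is bounded, which forces $w(x)=0$.

In (b), the first assertion follows from the uniform convergence in Lemma 3.3(b). The second follows by applying (a) to $Z_{x,\tau}$. $\square$

**Theorem 4.4.** *There is $\varepsilon_0=\varepsilon_0(A,\gamma)>0$ with the following property. If $Z$ solves Problem $\mathcal Q(B_1;F)$ and $\|Z-Y_{1,\nu,0}\|_{B_1}+\|F\|_\infty\le\varepsilon_0$, then the following hold in $B_{1/2}$:*

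*(a) $\Lambda=\{t\le g(x')\}$, where $g\in C^{1,\gamma}$ and $|\nabla g|\le1$, and all points of $\mathcal F$ are regular;*

*(b) on $\Lambda$, the function $m$ is locally of class $C^{0,\gamma}$ up to $\mathcal F$, with $1/2\le m\le2$ and $|\nabla m|\le C(g(x')-t)^{\gamma-1}$;*

*(c) on $P$, we have $|\nabla v|\ge1/C$.*

*Proof.* We proceed in three steps. Put $\tau:=\varepsilon_1/4\le1/64$. By Lemma 4.3(b), $|t|\le\tau$ on $\mathcal F\cap B_{3/4}$.

(i) *Decay at free boundary points.* Let $x\in\mathcal F\cap B_{3/4}$, $s_j:=r_0^j/4$ and $\varepsilon:=4^{7/2}\varepsilon_0/\varepsilon_1$. Starting from $\pi_0:=(1,\nu,-4x\cdot\nu)$, we construct parameters $\pi_j$ with $|c_j|\le\varepsilon_1$ and
$$\|Z_{x,s_j}-Y_{\pi_j}\|_{B_1}\le\varepsilon r_0^{j\gamma},\qquad|\theta_{j+1}-\theta_j|+|\nu_{j+1}-\nu_j|+|r_0c_{j+1}-c_j|\le C\varepsilon r_0^{j\gamma}.$$
Given $\pi_j$, Lemma 4.2 provides $\pi_{j+1}$ with these two estimates. If $\varepsilon_0$ is small, then $\theta_{j+1}\in[1/2,2]$ and $|c_{j+1}|\le1$. Since $x\in\mathcal F$, Lemma 4.3(b) improves the last bound to $|c_{j+1}|\le\tau$. The construction therefore continues.

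Iterating $|c_j|\le r_0|c_{j+1}|+C\varepsilon r_0^{j\gamma}$ gives $|c_j|\le C\varepsilon r_0^{j\gamma}$. Consequently there are $\theta_x$ and $\nu_x$, with $|\theta_x-1|+|\nu_x-\nu|\le C\varepsilon_0$, such that
$$\|Z_{x,r}-Y_{\theta_x,\nu_x,0}\|_{B_1}\le C\varepsilon_0r^\gamma\qquad\text{for }0<r\le1/4.\tag{4.3}$$
In particular, $x$ is regular.

(ii) *The free boundary is a graph.* Let $x,y\in\mathcal F\cap B_{3/4}$ with $0<r:=4|x-y|\le1/4$. We compare on $B_{r/2}(x)$ the expansions (4.3) at $x$ and at $y$. The bi-Lipschitz property of $\pi\mapsto Y_\pi$ gives
$$|\theta_x-\theta_y|+|\nu_x-\nu_y|+\frac{|(y-x)\cdot\nu_y|}{|y-x|}\le C\varepsilon_0|x-y|^\gamma .\tag{4.4}$$
A line parallel to $\nu$ with $|x'|<2/3$ meets $\mathcal F\cap B_{3/4}$ at least once, by Lemma 4.3(b). It does so at most once, by (4.4) and the bound $|t|\le\tau$. By (4.4), the resulting graph is of class $C^{1,\gamma}$, with normal $\nu_x$. This proves (a).

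(iii) *Estimates on the two sides.* Let $z\in B_{1/2}\setminus\mathcal F$ and $d:=\operatorname{dist}(z,\mathcal F)$. Suppose that $d\le1/8$. Then $z=x\pm d\nu_x$ for a nearest point $x\in\mathcal F$. We use (4.3) with $r=2d$, together with the interior estimates in $B_d(z)$. If $z\in\Lambda$, we obtain
$$|m(z)-\theta_x|+d|\nabla m(z)|\le C\varepsilon_0d^\gamma .$$
If $z\in P$, we obtain
$$|w(z)-\tfrac12\theta_xa(\nu_x)d^2|+d\,|\nabla w(z)-\theta_xa(\nu_x)d\,\nu_x|\le C\varepsilon_0d^2 .$$
If $d>1/8$, we argue in the same way in $B_{1/16}(z)$, comparing $Z$ with $Y_{1,\nu,0}$. Since $d$ is comparable to $|t-g(x')|$ and $\nabla v=\nabla w/\sqrt{2w}$, assertions (b) and (c) follow. $\square$

## 5. The Square Root of the Gap

After a translation, a dilation and a multiplication by a constant, any solution satisfies the following normalisation near a given point:
$$Z\text{ solves Problem }\mathcal Q(B_{10};F),\qquad\|Z\|_{B_{10}}+\|F\|_\infty\le1.\tag{5.1}$$
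We assume (5.1) in this section and in Lemmas 6.1–6.3. By Lemma 3.3, $\|w\|_{H^2(B_9)}+\sup_{B_9}w\le C$.

In $P$ we have $\Delta w=v\Delta v+|\nabla v|^2$. Applying the Laplacian once more gives the basic identity
$$v\Delta^2v+4\nabla v\cdot\nabla\Delta v+(\Delta v)^2+2|D^2v|^2=F\qquad\text{in }P.\tag{5.2}$$
We regard it as a degenerate second order equation for $\Delta v$. To use it without knowing anything about $\partial P$, we need an estimate of Lions–Villani type [15].

**Lemma 5.1.** $\displaystyle\int_{P\cap B_8}\big(|\nabla v|^4+|v\Delta v|^2\big)\,dx\le C.$

*Proof.* For any smooth positive $w$, with $v=\sqrt{2w}$,
$$\operatorname{div}\big(v|\nabla v|^2\nabla v\big)=-2|\nabla v|^4+|\nabla v|^2\Delta w+2D^2w\,\nabla v\cdot\nabla v .$$
Multiplying by $\eta^4$, integrating, and using Young's inequality gives
$$\int\eta^4|\nabla v|^4\,dx\le C\int\big(\eta^4|D^2w|^2+|\nabla\eta|^4w^2\big)\,dx .$$
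We apply this to mollifications of $w+\varepsilon$ and use Fatou's lemma in $P$. The second term is then controlled because $v\Delta v=\Delta w-|\nabla v|^2$. $\square$

**Theorem 5.2.** $\Delta v\ge-C$ *in* $P\cap B_6$.

*Proof.* Dividing $Z$ by a constant, we may assume that $v\le1$ in $B_8$. In $P$, put
$$q:=-\Delta v,\qquad\mathcal Tg:=v\Delta g+4\nabla v\cdot\nabla g=v^{-3}\operatorname{div}(v^4\nabla g).$$
By (5.2) and the inequality $|D^2v|^2\ge q^2/3$,
$$\mathcal Tq\ge\tfrac53q^2-1 .$$
We proceed in three steps.

(i) *A barrier.* Let $\omega:=\kappa(49-|x|^2)^{-6}$ in $B_7$. We choose the constant $\kappa$ so large that
$$2+|\Delta\omega|+4|\nabla\omega|^2/\omega\le\tfrac23\omega^2 .$$
Since $\mathcal Tv=4|\nabla v|^2-vq$, we have
$$\begin{aligned}\mathcal T\big((2-v)\omega\big)&=(2-v)v\Delta\omega+(8-6v)\nabla v\cdot\nabla\omega-4\omega|\nabla v|^2+\omega vq\\&\le|\Delta\omega|+4|\nabla\omega|^2/\omega+\omega vq .\end{aligned}$$
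The factor $2-v$ has thus absorbed the drift $\nabla v$, which is not known to be bounded.

Let $U:=(q-(2-v)\omega)_+$. Where $U>0$ we have $q>\omega$, hence $\omega vq\le q^2$, and therefore $\mathcal T(q-(2-v)\omega)\ge1$. Kato's inequality yields
$$\operatorname{div}(v^4\nabla U)\ge v^3\chi_{\{U>0\}}\qquad\text{in }\mathcal D'(P\cap B_7).\tag{5.3}$$

(ii) *The free boundary is removable in (5.3).* Let $\zeta$ be smooth and non-decreasing, with $\zeta=0$ on $[0,1]$ and $\zeta=1$ on $[2,\infty)$. Given $0\le\varphi\in C_c^\infty(B_7)$, we test (5.3) with $\varphi\,\zeta(v/\varepsilon)$ and obtain
$$\int_{\{U>0\}}v^3\varphi\,\zeta(v/\varepsilon)\,dx\le\int_PUv^3\,\mathcal T\big(\varphi\,\zeta(v/\varepsilon)\big)\,dx .$$
The terms of $\mathcal T(\varphi\,\zeta(v/\varepsilon))$ in which $\zeta$ is differentiated are supported in $\{\varepsilon\le v\le2\varepsilon\}$. There they are bounded by $C_\varphi\,\varepsilon^{-1}(1+|\nabla v|^2+|vq|)$, whereas $Uv^3\le4\varepsilon^2|vq|$. By Lemma 5.1, their contribution is $O(\varepsilon)$. Hence
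$$\int_{\{U>0\}}v^3\varphi\,dx\le\int_PUv^3\big(|\Delta\varphi|+4|\nabla v||\nabla\varphi|\big)\,dx .\tag{5.4}$$

(iii) *Conclusion.* Choose $\varphi=1$ in $B_{7-\tau}$, with $|\nabla\varphi|+|\Delta\varphi|\le C\tau^{-2}$. In $B_7\setminus B_{7-\tau}$ we have
$$U\le|q|^{3/2}\omega^{-1/2}\le C\tau^3|q|^{3/2}.$$
The right-hand side of (5.4) is therefore at most
$$C\tau\int_{P\cap B_7}|vq|^{3/2}(1+|\nabla v|)\,dx .$$
The last integral is finite, by Lemma 5.1 and Hölder's inequality. Letting $\tau\to0$ gives $U=0$. Thus $q\le2\omega$ in $P\cap B_7$. $\square$

The one-sided bound yields two-sided integral bounds.

**Theorem 5.3.** *For all $1/2\le p\le3/2$ and all $\varepsilon>0$,*
$$\int_{P\cap B_5}v^{p-1/2}|\Delta v|^{p+1/2}\,dx+\frac1\varepsilon\int_{B_5\cap\{\varepsilon<v<2\varepsilon\}}|\nabla v|^{2p+1}\,dx\le C .$$

*Proof.* Each integrand is bounded by the sum of those for $p=1/2$ and $p=3/2$, so it suffices to treat these two values.

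Fix a smooth convex function $S_1$ with $S_1=0$ on $[0,1/2]$, $S_1''\ge1/4$ on $[1,2]$, and $S_1'=1$ on $[3,\infty)$. Let $S(v):=\varepsilon S_1(v/\varepsilon)$. Then $0\le S\le v$, $0\le S'\le1$ and $0\le vS''\le C$. In $P\cap B_6$,
$$\begin{aligned}(1+\Delta w)\,\Delta(S(v))&=S'\big(\Delta v+v|\Delta v|^2\big)+S''\big(|\nabla v|^2+|\nabla v|^4\big)+(S'+vS'')|\nabla v|^2\Delta v\\&\ge S'\big(|\Delta v|+v|\Delta v|^2\big)+S''\big(|\nabla v|^2+|\nabla v|^4\big)-C(1+|\nabla v|^2),\end{aligned}$$
where the inequality uses Theorem 5.2.

Let $0\le\eta\in C_c^\infty(B_6)$ equal $1$ in $B_5$. Since $\eta S(v)\in C_c^\infty(P)$ and $\Delta(1+\Delta w)=F$ in $P$,
$$\int\eta(1+\Delta w)\Delta(S(v))\,dx=\int\Big(F\eta S(v)-(1+\Delta w)\big(2S'\nabla\eta\cdot\nabla v+S(v)\Delta\eta\big)\Big)dx\le C,$$
by Lemma 5.1. The terms containing $S''$ give the bound on the second integral in the statement. Those containing $S'$ give the bound on the first, by Fatou's lemma as $\varepsilon\to0$. $\square$

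## 6. Regularity of the Free Boundary. Part II

We now fix $\gamma=1/2$ and the corresponding $\varepsilon_0$ of Theorem 4.4. A ball $B_r(x)$, with $x\in\mathcal F\cap B_9$ and $r\le1$, is called **flat with amplitude $\theta$** if, for some $\nu$,
$$\|Z_{x,r}-Y_{\theta,\nu,0}\|_{B_1}+r^2\le\varepsilon_0\theta .$$
Theorem 4.4 then applies to $Z_{x,r}/\theta$, and describes $Z$ in the *core* $B_{r/2}(x)$. Every regular point in $B_9$ is the centre of a flat ball. On $\mathcal R$, the symbol $m$ denotes the trace from $\Lambda$.

For $1/2\le p\le3/2$, define the measure
$$\sigma_p(E):=\int_{E\cap P}v^{p-1/2}|\Delta v|^{p+1/2}\,dx+\int_{E\cap\mathcal R}m^p\,d\mathcal H^2 .$$

**Lemma 6.1.** $\sigma_p(B_4)\le C$.

*Proof.* By Theorem 5.3, only the surface term needs to be estimated. Let $x\in\mathcal R\cap B_4$. Take $r$ so small that $B_{5r}(x)$ lies in the core of a flat ball, with amplitude $\theta$ and direction $\nu$.

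Consider a line parallel to $\nu$ that passes within distance $r/4$ of $x$. Along it, and inside $B_r(x)$, the function $v$ takes both the value $0$ and positive values. For small $\varepsilon$, the integral of $|\partial_tv|$ over the part of this segment where $\varepsilon<v<2\varepsilon$ is therefore at least $\varepsilon$. Moreover, $|\nabla v|\ge\sqrt\theta/C$ there, by Theorem 4.4(c). Fatou's lemma gives
$$\int_{\mathcal R\cap B_{5r}(x)}m^p\,d\mathcal H^2\le C\theta^pr^2\le C\liminf_{\varepsilon\to0}\frac1\varepsilon\int_{B_r(x)\cap\{\varepsilon<v<2\varepsilon\}}|\nabla v|^{2p+1}\,dx .$$
By Vitali's lemma, there are disjoint balls $B_r(x)$ of this kind whose five-fold dilates cover $\mathcal R\cap B_4$. We sum over them and apply Theorem 5.3. $\square$

The next lemma identifies scales at which a definite amount of $\sigma_p$ must be present. Put
$$Q(x,r):=r^{-2}N(x,r).$$
This function is continuous in $r$, and $Q(x,r)\le r^{-11/2}$ by (5.1).

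**Lemma 6.2.** *There is $K=K(A)>1$ with the following property. Let $x\in\mathcal F\cap B_2$ and $0<s\le1$ satisfy:*

*(H1) $Q(x,s)\ge K^6$, and $Q(x,r)\le Q(x,s)$ for $s\le r\le1$;*

*(H2) either $Q(x,s/2)\le Q(x,s)$, or $|\Lambda\cap B_s(x)|\ge10^{-5}s^3$.*

*Then $Ks\le1$ and, with $N_*:=N(x,s)$, at least one of the following holds:*

*(a) in some ball $B_{2s/K}(y)\subset B_{Ks}(x)$ we have $v\ge s\sqrt{N_*}/K$ and $|\Delta v|\ge\sqrt{N_*}/(Ks)$;*

*(b) for some $r\in[s/K,s]$, the ball $B_r(x)$ is flat with amplitude at least $N_*/K$.*

*Proof.* The bound $Ks\le1$ follows from $K^6\le s^{-11/2}$. Suppose that the alternative fails for $K=j$, for every $j\ge2$. Let $Z_j$ be the corresponding pairs $Z_{x,s}/N_*$. They are solutions in $B_j$, their sources are bounded by $s^2/N_*\le1/j$, and the origin lies on their free boundaries. By (H1),
$$\|Z_j\|_{B_1}=1,\qquad\|(Z_j)_{0,R}\|_{B_1}\le R^2\quad\text{for }1\le R\le j .$$
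By Lemma 3.3, a subsequence converges to a solution of Problem $\mathcal Q(\mathbb R^3;0)$. For the rest of this proof, $Z=(w,m)$ denotes this limit. It satisfies $\|Z\|_{B_1}=1$ and $w(0)=0$.

(i) *The limit is one-dimensional.* If $\Delta v\ne0$ at some point of $P$, then the $C^2$ convergence would give (a) for large $j$. Thus $\Delta v=0$ in $P$, and (5.2) forces $D^2v=0$ in $P$.

On each component of $P$, therefore, $v$ equals an affine function $\ell$. This function vanishes on the boundary of the component, so the component is $\{\ell>0\}$. Since $w(0)=0$, it is a half-space. Disjoint half-spaces have parallel boundaries. Hence $w=w(t)$, with $t=x\cdot\nu$ for some $\nu$, and $w''$ is non-negative and piecewise constant. The set $\Lambda$ is a plane, a slab, a half-space, or $\mathbb R^3$.

The equation now reads $L\big(m+w''/a(\nu)\big)=0$. By Liouville's theorem, the non-negative function $m+w''/a(\nu)$ is a constant $\theta$. It is positive because $Z\ne0$. Consequently $m=\theta$ a.e. in $\Lambda$, and $w''=\theta a(\nu)$ in $P$.

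(ii) *Each possible position of the origin gives a contradiction.*

If $0\in\operatorname{int}\Lambda$, then $Z=(0,\theta)$ near $0$. By Lemma 4.3(a), $w_j=0$ near $0$ for large $j$. This is impossible, as $0$ is a free boundary point of $Z_j$.

If $\Lambda$ is a plane, then $Z=(\frac12\theta a(\nu)t^2,0)$ is invariant under rescaling. Hence $\|(Z_j)_{0,1/2}\|_{B_1}\to1>1/4$. By uniform convergence, we also have $|\{w_j=0\}\cap B_1|\to0$. This contradicts (H2).

In the remaining case, after reversing $\nu$ if necessary, $Z=Y_{\theta,\nu,0}$ in some ball $B_r$ with $r\le1$. For large $j$,
$$\|(Z_j)_{0,r}-Y_{\theta,\nu,0}\|_{B_1}+1/j\le\varepsilon_0\theta .$$
Scaling back gives (b), a contradiction. $\square$

**Lemma 6.3.** *If $x\in\mathcal F\cap B_1$ and $\Lambda$ has Lebesgue density one at $x$, then $(m)_{x,r}\to0$ as $r\to0$. In particular, $m=0$ a.e. on $\mathcal F\cap B_1$.*

*Proof.* Otherwise $Q(x,\cdot)$ is unbounded, by (2.1). Let $s$ maximise $Q(x,\cdot)$ over $[r,1]$. As $r\to0$, we have $Q(x,s)\to\infty$ and $s\to0$. Thus (H1) and the second option in (H2) eventually hold. Either conclusion of Lemma 6.2 gives $|P\cap B_{Ks}(x)|\ge s^3/C$, contradicting the density assumption. The last assertion follows from Lebesgue's differentiation theorem. $\square$

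We can now prove the main theorem.

**Theorem 6.4.** *Let $(w,m)$ solve Problem $\mathcal Q(\Omega;F)$.*

*(a) The set $\mathcal R$ is relatively open in $\mathcal F$. For every $\gamma<1$, near each point of $\mathcal R$, the set $\Lambda$ is the subgraph of a $C^{1,\gamma}$ function, and $m|_\Lambda$ is positive and of class $C^{0,\gamma}$.*

*(b) For every compact set $E\subset\Omega$,*
$$\int_{\mathcal R\cap E}(m^{1/2}+m^{3/2})\,d\mathcal H^2<\infty .$$

*(c) For $1\le p\le3/2$ we have $m^p\in BV_{\rm loc}(\Omega)$. With $\nu$ denoting the outer normal of $\Lambda$,*
$$D(m^p)=\nabla(m^p)\,\chi_{\operatorname{int}\Lambda}\,dx-m^p\,\nu\,\mathcal H^2|_{\mathcal R}.\tag{6.1}$$
*Under the normalisation (5.1), $|D(m^p)|(B_1)\le C(A)$.*

*(d) For $\mathcal H^2$-a.a. $x\in\mathcal F\setminus\mathcal R$, we have $(m)_{x,r}\to0$ as $r\to0$.*

*Proof.* Assertion (a) follows from Theorem 4.4 after rescaling. That theorem also gives (6.1) in the open set $\Omega\setminus\Sigma$. The other assertions are local, so we assume (5.1) and prove them in $B_1$. Assertion (b) is contained in Lemma 6.1. We prove (c) and (d) in five steps.

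(i) *The regularity scale.* Call a ball *good* if it is contained in $\Lambda$, or in $P$, or in the core of a flat ball. For $z\in B_4$, define
$$\rho(z):=\sup\{r\le1;\ B_r(z)\text{ is good}\},\qquad\sup\emptyset:=0 .$$
Sub-balls of good balls are good, so $\rho$ is $1$-Lipschitz. Its zero set is $\Sigma\cap B_4$.

Let $z\in(\Lambda\setminus\Sigma)\cap B_1$. Write $\rho=\rho(z)$ and $N_z:=N(z,\rho)+\rho^2$. We claim that $B:=B_{\rho/2}(z)$ satisfies
$$|\Lambda\cap B|\ge\tfrac17|B|,\qquad\sup_Bm\le CN_z,\qquad|D(m^p)|(B)\le C\rho^2N_z^p .\tag{6.2}$$

The ball $B_{3\rho/4}(z)$ is good, and it is not contained in $P$. If it is contained in $\Lambda$, then (6.2) follows from the interior estimates for $Lm=F$.

Otherwise it lies in the core of a flat ball of radius at least $\rho$, with some amplitude $\theta$. There $\Lambda$ is the subgraph of a $1$-Lipschitz function, which gives the first bound. Since $m\ge\theta/2$ on $\Lambda\cap B$, inequality (2.1) gives $\theta\le CN_z$. By Theorem 4.4,
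$$\sup_Bm\le2\theta,\qquad\int_{\Lambda\cap B}|\nabla m|\,dx\le C\theta\rho^2,\qquad\mathcal H^2(\mathcal F\cap B)\le C\rho^2 .$$
This proves (6.2).

(ii) *The measure $\sigma_p$ controls $N_z$.* We claim that, for such points $z$,
$$\Big(\frac{N_z}{\rho(z)^2}\Big)^p\le C+C\int_{\{y\in B_4;\ |y-z|<C\rho(y)\}}\frac{d\sigma_p(y)}{\rho(y)^{2+2p}} .\tag{6.3}$$
This is clear if $\rho=\rho(z)>1/5$, so let $\rho\le1/5$.

No ball $B_r(z)$ with $r>\rho$ is contained in $\Lambda$. Hence there is $x\in\mathcal F$ with $|x-z|\le\rho$. Let $s$ maximise $Q(x,\cdot)$ over $[5\rho,1]$. Then
$$N(z,\rho)\le CN(x,5\rho)\le C\rho^2Q(x,s).\tag{6.4}$$
We may therefore assume that $Q(x,s)\ge K^6$, so that (H1) holds. If $s\ge10\rho$, the first option in (H2) holds by maximality. If $s<10\rho$, the second holds by (6.2). Thus Lemma 6.2 applies.

In its case (a), let $B'$ be the ball $B_{s/K}(y)$. In its case (b), let $B':=B_{s/(4K)}(x)$. In both cases $B'\subset B_{Ks}(x)\subset B_4$, the regularity scale is at least $s/(4K)$ on $B'$, and
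$$s^{2+2p}Q(x,s)^p=s^2N_*^p\le C\sigma_p(B').\tag{6.5}$$
The last inequality uses the volume part of $\sigma_p$ in case (a), and the surface part in case (b).

For every $y\in B'$ we have $|y-z|\le(K+1)s$, and the Lipschitz property gives $\rho(y)\le(K+2)s$. Thus $\rho(y)$ is comparable to $s$, and $|y-z|<C\rho(y)$. Now (6.3) follows from (6.4) and (6.5).

(iii) *Summation.* By Vitali's lemma, there are points $z_i\in(\Lambda\setminus\Sigma)\cap B_1$, with $\rho_i:=\rho(z_i)$, such that the balls $B_{\rho_i/10}(z_i)$ are disjoint and the balls $B_{\rho_i/2}(z_i)$ cover $(\Lambda\setminus\Sigma)\cap B_1$.

Since $2+2p\ge3$, comparing volumes gives $\sum_i\rho_i^{2+2p}\le C$. If $|y-z_i|<C\rho(y)$, then $\rho_i\le C\rho(y)$ by the Lipschitz property. A second comparison of volumes gives
$$\sum_{i:\ |y-z_i|<C\rho(y)}\rho_i^{2+2p}\le C\rho(y)^{2+2p}.$$
We multiply (6.3) at $z_i$ by $\rho_i^{2+2p}$ and sum. By Lemma 6.1,
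$$\sum_i\rho_i^2N_{z_i}^p\le C+C\sigma_p(B_4)\le C .$$
Recall that $m=0$ in $P$, and note that $\rho\ge\rho_i/2$ on $B_{\rho_i/2}(z_i)$. Hence (6.2) yields
$$|D(m^p)|(B_1\setminus\Sigma)+\int_{B_1\setminus\Sigma}\frac{m^p}{\rho}\,dx\le C .\tag{6.6}$$

(iv) *Proof of (c).* The Lipschitz function $\zeta_\varepsilon:=\min\{1,(\rho/\varepsilon-1)_+\}$ vanishes near $\Sigma$. In $B_1$ we have
$$D(\zeta_\varepsilon m^p)=\zeta_\varepsilon D(m^p)+m^p\nabla\zeta_\varepsilon,\qquad|\nabla\zeta_\varepsilon|\le2\rho^{-1}\chi_{\{\varepsilon<\rho<2\varepsilon\}}\ \text{ a.e.}$$
By (6.6), the right-hand side of the identity converges in total variation to the right-hand side of (6.1). By Lemma 6.3, $\zeta_\varepsilon m^p\to m^p$ in $L^1(B_1)$. This proves (c).

(v) *Proof of (d).* By (6.1), $|Dm|(\Sigma)=0$. By Theorem 2.1, $m$ has a Lebesgue value $\tilde m(x)$ at $\mathcal H^2$-a.a. $x\in\Sigma$. If $\tilde m(x)>0$, then $\Lambda$ has density one at $x$, because $m=0$ outside $\Lambda$. This contradicts Lemma 6.3. Hence $\tilde m(x)=0$. $\square$

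## 7. Consequences for the Displacement and for Equilibrium Measures

**Theorem 7.1.** *Let $\boldsymbol u$ solve Problem $\mathcal P(\Omega;\Phi)$. Its gap and its contact force satisfy all the conclusions of Theorem 6.4, and $\boldsymbol u\in C^{1,1}_{\rm loc}(\Omega\setminus\Sigma)$. Moreover, for $1<p\le3/2$, every compact set $E\subset\Omega$ and all small $h\in\mathbb R^3$,*
$$\int_E|D^2\boldsymbol u(x+h)-D^2\boldsymbol u(x)|^p\,dx\le C_{E,p,\boldsymbol u}\,|h| .\tag{7.1}$$
*In particular, $\boldsymbol u\in\boldsymbol W^{s,p}_{\rm loc}(\Omega)$ for all $s<2+1/p$. If $\mathcal R\ne\emptyset$, this fails for $s=2+1/p$.*

*Proof.* Theorem 6.4 applies by Lemma 3.1. Outside $\mathcal F$, the field $\boldsymbol u$ is smooth. Near a point of $\mathcal R$, it differs by a smooth field from the Kelvin potential of $\eta m\boldsymbol e_3$, where $\eta$ is a cut-off. The second derivatives of this potential are combinations of $\eta m$ and of even Calderón–Zygmund transforms of $\eta m$. They are bounded by Theorem 2.2.

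Since $|\alpha-\beta|^p\le|\alpha^p-\beta^p|$ for $\alpha,\beta\ge0$, Theorem 6.4(c) gives $\|m(\cdot+h)-m\|_{L^p}^p=O(|h|)$ on compact sets. The interior $W^{2,p}$ estimate for the Lamé system, applied to $\boldsymbol u(\cdot+h)-\boldsymbol u$, now gives (7.1).

Finally, a function with a jump across a $C^1$ surface does not belong to $W^{1/p,p}$. By (3.1), this proves the last assertion. $\square$

**Remark 7.2.** Regular points do occur. For $\boldsymbol f=-\boldsymbol e_3$ and $\Phi=-x_3$, the field
$$\boldsymbol u=\Big(\frac{(x_3-c)_+^2}{2(\lambda+2\mu)}-x_3\Big)\boldsymbol e_3$$
is a solution, with $m=\chi_{\{x_3<c\}}$.

On the other hand, smoothness of the data gives no control of the part of $\mathcal F$ that carries no force. Given any relatively closed set in $\Omega$, choose a smooth $w\ge0$ that vanishes exactly on it. Put $\boldsymbol u=(\Phi+w)\boldsymbol e_3$, and define $\boldsymbol f$ by (3.1) with $m=0$. The given set is then the coincidence set. ∎

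**Theorem 7.3.** *Let $|\alpha|<1$ and $W(x):=|x|^{-1}+\alpha x_1^2|x|^{-3}$. Let $V\ge0$ be smooth and coercive on $\mathbb R^3$. Then the probability measure $\varrho$ minimising*
$$\iint W(x-y)\,d\varrho(x)\,d\varrho(y)+\int V\,d\varrho$$
*has a density $m\in BV(\mathbb R^3)$. At $\mathcal H^2$-a.a. $x\in\partial(\operatorname{supp}\varrho)$, either $(m)_{x,r}\to0$, or $\operatorname{supp}\varrho$ is a $C^{1,\gamma}$ subgraph near $x$ for every $\gamma<1$.*

*Proof.* By [6, Theorem 1.1, Lemma 2.1 and Appendix A], the minimiser is unique, has compact support, and has a density $m\in L^2$. Moreover, for some constant $c$, the function $w:=W*m+V/2-c$ satisfies $w\ge0$ and $wm=0$ a.e.

The Fourier transform of $W$ is $A\xi\cdot\xi/|\xi|^4$, where $A$ is a positive multiple of $\operatorname{diag}(1-\alpha,1+\alpha,1+\alpha)$; see [6, 8]. Hence $w\in H^2_{\rm loc}$, and $(w,m)$ solves Problem $\mathcal Q(\mathbb R^3;\Delta^2V/2)$.

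We apply Theorem 6.4. The support of $\varrho$ is contained in $\Lambda$, and coincides with $\Lambda$ near $\mathcal R$. At points of $\partial(\operatorname{supp}\varrho)$ lying in $\operatorname{int}\Lambda$, the density is continuous and vanishes. $\square$

## Conclusions and Commentary

The bounded variation of the contact force, and Caffarelli's alternative up to a set of zero area, hold for three-dimensional isotropic elasticity. Isotropy enters through the fact that the gap satisfies a biharmonic equation away from the coincidence set. This is what produces (5.2).

The results have the following limits. We do not prove that the exceptional set in Theorem 6.4(d) is empty, and boundedness of $m$ is neither assumed nor obtained. We give no condition on the data ensuring that $\mathcal R$ is non-empty, and we do not treat exponents $p>3/2$ in (7.1).

All statements concern the interior of the body and smooth obstacles. For the obstacles of [16], interior contact requires $\partial_3u_3=-1$, so it is a phenomenon of strong compression. Contact on the boundary of the body, and the regularity of the optimal interface itself, are not addressed here.
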